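# Accelerated Inverse Reinforcement Learning with a Lagging Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Policy Mirror Descent (IPMD) alternates one policy step with one reward step. Existing analyses treat the policy's lag behind the reward as an error and obtain an $\mathcal O(K^{-1/2})$ rate. We ask whether the lag can be useful, and show that it acts as momentum. For linear rewards, IPMD with decreasing policy steps and increasing reward steps converges at the last-iterate rate $\mathcal O(K^{-2})$. It needs no inner loop, momentum term or distribution mismatch coefficient. With stochastic estimates, accuracy $\varepsilon$ takes $\mathcal O(\varepsilon^{-1/2})$ policy updates and $\mathcal O(\varepsilon^{-2})$ gradient samples. With exact estimates and one extrapolation, the leading term becomes $\mathcal O(H\|\theta^*\|^2/K^2)$, where $H$ measures mixing and $\theta^*$ is the optimal reward parameter. This is optimal among predetermined step sizes. In contrast, solving the inner problem exactly cannot beat $1/K$ with any monotone sequence of reward steps.

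## 1 Introduction

Inverse Reinforcement Learning (IRL) seeks a reward that explains an expert's behavior. In the Maximum Entropy formulation [1], each gradient of the objective requires solving an entropy-regularized RL problem. Single-loop methods replace this solve by one policy update.

For discounted problems, Zeng et al. [2] prove an $\mathcal O(K^{-1/2})$ stationarity rate for such a method. Renard et al. [3] prove the same rate for the objective gap, assuming a bounded distribution mismatch coefficient. Wu, Ke and Wu [4] introduce IPMD for Average-reward Markov Decision Processes (AMDPs), again with rate $\mathcal O(K^{-1/2})$. All three move the reward slowly, so that the policy stays nearly optimal for it. The fast rates of [5] concern the number of demonstrations rather than iterations.

Accelerated rates are known for the related dual of constrained MDPs. Ying et al. [6] apply Nesterov's method and obtain a $\tilde{\mathcal O}(K^{-2})$ dual gap, with constants depending on the smallest visitation probability; see also [7]. These methods solve an RL problem to high accuracy in an inner loop.

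In all of this work, the exact inner solution is the ideal to be approximated. IPMD, however, has a policy step size that controls how far the policy lags. This suggests a question: *can a deliberately lagging policy do better than the exact solution?* We show that it can.

### 1.1 Main contributions

**The lag is momentum.** The IPMD policy is exactly optimal for a running average of past rewards, plus a second-order perturbation. This average follows a perturbed heavy-ball recursion [8].

**Acceleration of unmodified IPMD.** Reversing the two time scales gives the rate $\mathcal O(K^{-2})$ for both the policy and the averaged reward. To our knowledge, this is the first accelerated guarantee for single-loop IRL, under either the average or the discounted criterion.

**The optimal rate.** An extrapolated variant has optimal dependence on $K$ and $H$ among predetermined schedules. We also show that growing reward steps are necessary.

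Several ingredients come from convex optimization. Lan and Zhou [9] and Wang and Abernethy [10] interpret Nesterov's method as a primal-dual method whose Bregman step averages iterates. In the geometry of AMDPs [11], that Bregman step would be a full RL solve. Our extrapolation is that of Chambolle and Pock [12]. The symmetrized energy follows Wibisono et al. [13], and the velocity estimate is analogous to those in [14].

The heavy-ball interpretation alone does not imply our result. Heavy-ball with predetermined parameters cannot attain $\mathcal O(K^{-2})$ on all smooth convex functions [15], although Hessian regularity permits some acceleration [16]. Moreover, IPMD never evaluates the true gradient. Its error must be controlled on states that the current policy may rarely visit.

## 2 Background and problem setting

### 2.1 Average reward Markov decision processes

Let $\mathcal S,\mathcal A$ be finite and let $\mathsf P$ be the transition kernel. None of our bounds involves their sizes. Write $\|f\|_{sp}=\max f-\min f$. For a distribution $d$, write $df$ for the expectation of $f$.

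**Assumption 2.1.** Every policy $\pi$ has a unique stationary state distribution $\kappa^\pi$. There is $H\ge1$ such that, for every $\pi$ and $f:\mathcal S\to\mathbb R$, the solutions of the Poisson equation
$$V=f-\kappa^\pi f+\mathsf P_\pi V$$
satisfy $\|V\|_{sp}\le H\|f\|_{sp}$.

If every $\mathsf P_\pi^J$ contracts the span by a factor $\gamma<1$, as in [4], one can take $H=J/(1-\gamma)$. Discounted problems are also covered, with $H=1/(1-\gamma)$: restart from the initial distribution with probability $1-\gamma$.

Let $d^\pi(s,a)=\kappa^\pi(s)\pi(a|s)$. For a reward $r$, the regularized average reward and differential $Q$-function are
$$\rho_r(\pi)=d^\pi(r-\log\pi),\qquad Q_r^\pi=r-\rho_r(\pi)+\mathsf PV,$$
where $V$ solves the Poisson equation for $f=\sum_a\pi(r-\log\pi)$. We compare policies by
$$D(\pi,\pi')=\sum_s\kappa^\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big).$$
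Write $f\equiv f'$ if $f-f'=\text{const}+\mathsf PV-V$ for some $V$. Equivalent functions give the same value of $(d^\pi-d^{\pi'})f$.

### 2.2 Inverse Reinforcement Learning

Let $r_\theta=\langle\theta,\varphi\rangle$, let $\mu^E$ be the expert's feature mean, and put $g(\pi)=d^\pi\varphi-\mu^E$. The dual Maximum Entropy problem is
$$\min_\theta\ L(\theta):=\max_\pi\rho_{r_\theta}(\pi)-\langle\theta,\mu^E\rangle .$$

**Assumption 2.2.** The feature vectors have Euclidean diameter at most $1$. The function $L$ has a minimizer $\theta^*$ with $\|\theta^*\|\le R$, where $R\ge1$.

The expert need not be optimal for any $r_\theta$. For every $\theta$ there is a positive optimal policy $\pi_\theta$ with $\log\pi_\theta\equiv r_\theta$. With $\pi^*=\pi_{\theta^*}$, we have (Appendix A.2)
$$\nabla L(\theta)=g(\pi_\theta),\qquad L(\theta)-L(\theta^*)=D(\pi^*,\pi_\theta).\tag{1}$$

**Algorithm 1 (IPMD with optional extrapolation).** Start from $\theta_{-1}=\theta_0=w_0=0$ and the uniform policy $\pi_0$. Given step sizes $\alpha_k\ge0$ and $\eta_k\in(0,\infty]$, put $\beta_k=\eta_k/(1+\eta_k)\in(0,1]$. For $k=0,1,\dots$:

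1. **Critic step.** Set $\tilde\theta_k=\theta_k+\lambda_k(\theta_k-\theta_{k-1})$, and estimate $Q_k:=Q^{\pi_k}_{r_{\tilde\theta_k}}$ by $\hat Q_k$.
2. **Actor step.** Set $\pi_{k+1}\propto\pi_k^{1-\beta_k}\exp(\beta_k\hat Q_k)$.
3. **Dual step.** Set $\theta_{k+1}=\theta_k-\alpha_k\big(g(\pi_{k+1})+\xi_k\big)$, where $\xi_k$ is sampling noise.
4. **Output.** Report $\pi_{k+1}$ and $w_{k+1}=(1-\beta_k)w_k+\beta_k\tilde\theta_k$.

For $\lambda_k=0$ this is IPMD, with the gradient sampled under the updated policy as in the proof of [4, Theorem 4.6]. The average $w_k$ does not affect the iteration.

**Assumption 2.3.** Conditionally on the history through the $k$th actor step, $\xi_k$ has mean zero and second moment at most $\sigma_k^2$. The critic error $\varsigma_k=\|\hat Q_k-Q_k\|_{sp}$ satisfies $\mathbb E\varsigma_k^2\le\nu_k^2$.

We call the estimates *exact* if $\sigma_k=\nu_k=0$. Our error measure is
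$$\mathrm{Gap}_k=\max\{D(\pi^*,\pi_k),\ L(w_k)-L(\theta^*)\}.$$
In formal statements and proofs, $\mathcal O(\cdot)$ and $\lesssim$ hide only absolute constants.

## 3 Policy Mirror Descent as reward averaging

We first identify the reward for which the lagging policy is optimal. Let $\delta_k$ be $\hat Q_k-Q_k$, centered under $\pi_k(\cdot|s)$ at each state, so that $\|\delta_k\|_\infty\le\varsigma_k$. Put
$$e_k(s)=\mathrm{KL}\big(\pi_k(\cdot|s)\,\|\,\pi_{k+1}(\cdot|s)\big).$$

**Lemma 3.1 (Reward averaging).** Let $u_0=0$ and $u_{k+1}=(1-\beta_k)u_k+e_k-\beta_k\delta_k$. Then
$$\log\pi_k\equiv r_{w_k}-u_k .$$

See Appendix A.3 for the proof. When $\lambda_k=0$, eliminating $\theta_k$ from steps 3 and 4 gives
$$w_{k+1}=w_k+\frac{\beta_k}{\eta_{k-1}}(w_k-w_{k-1})-\alpha_{k-1}\beta_k\big(g(\pi_k)+\xi_{k-1}\big).$$
If $u_k$ vanished, $g(\pi_k)$ would equal $\nabla L(w_k)$ and this would be the heavy-ball method. Small, slowly varying policy steps make its momentum coefficient close to one.

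The next lemma controls the perturbation without comparing stationary distributions pointwise.

**Lemma 3.2 (Change of measure).** Let $\pi$ be positive, let $\pi'$ be any policy, and put $D=D(\pi',\pi)$.

a) Every $f$ satisfies $|(d^{\pi'}-d^\pi)f|\le4\|f\|_{sp}\sqrt{HD}$. In particular, $\|g(\pi')-g(\pi)\|^2\le16HD$.

b) If $0\le f\le F$, then
$$d^{\pi'}f\le\tfrac54d^\pi f+41HFD,\qquad d^{\pi}f\le\tfrac54d^{\pi'}f+41HFD.$$

The proof is in Appendix A.1. By part a), both $\|g(\pi_k)\|^2$ and the stationarity measure $\|\nabla L(w_k)\|^2$ are at most $16H\,\mathrm{Gap}_k$.

## 4 Accelerated Inverse Policy Mirror Descent

Assumptions 2.1–2.3 hold throughout this section. Our main result changes only the step sizes of IPMD.

**Theorem 4.1.** There are absolute constants $C_0,c>0$ with the following property. Run Algorithm 1 with $\lambda_k=0$ and
$$t_k=k+C_0H^2R,\qquad \eta_k=\frac3{t_k-2},\qquad \alpha_k=\frac{c\,(t_k+\frac12)}{H^5R^2}.$$
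Let $X>0$ satisfy $\|\theta^*\|\le X\le R$, and let $K\le\infty$. With probability at least
$$1-\sum_{k<K}\left(\frac{51\alpha_k^2\sigma_k^2+\nu_k^2}{X^2}+\frac{\nu_k}{H^2RX}\right),\tag{2}$$
we have, simultaneously for all $k\le K$,
$$\mathrm{Gap}_k=\mathcal O\!\left(\frac{H^5R^2X^2}{t_k^2}\right).$$

The proof is in Appendix A.5. With exact estimates, the bound holds deterministically for every $k$. Taking $X=R$ and substituting into (2) gives the following complexity bound.

**Corollary 4.2.** Let $0<\varepsilon\le H^{-3}$ and $0<\zeta<1$. For some $K=\Theta(H^{5/2}R^2\varepsilon^{-1/2})$, IPMD achieves $\mathrm{Gap}_K\le\varepsilon$ with probability at least $1-\zeta$, provided
$$\nu_k\le c'\zeta\sqrt{\varepsilon/H},\qquad \sigma_k^2\le c'\zeta K\varepsilon^2/R^2,$$
where $c'>0$ is an absolute constant.

**Remark.** A batch of $n$ independent stationary samples from the learner and the expert has $\sigma_k^2\le2/n$. The dual steps therefore use $\mathcal O(K+R^2/(\zeta\varepsilon^2))$ samples in total. Relative to [2, 3, 4], the number of policy updates falls from order $\varepsilon^{-2}$ to order $\varepsilon^{-1/2}$, while the gradient sample count remains of order $\varepsilon^{-2}$.

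Extrapolating the reward passed to the critic reduces the leading constant. Each iteration still uses one critic call and one actor step.

**Theorem 4.3.** Suppose the estimates are exact. For a sufficiently large absolute constant $C_0$, take $t_k=k+C_0H^3R^2$ and
$$\eta_k=\frac3{t_k-2},\qquad \alpha_k=\frac{t_k}{100H}\min\Big\{1,\frac{t_k-1}{t_0^3}\Big\},\qquad \lambda_k=\frac{\alpha_{k-1}}{\alpha_k},$$
with $\alpha_{-1}=0$. Then, for all $k\ge1$,
$$\mathrm{Gap}_k=\mathcal O\!\left(H\|\theta^*\|^2\Big(\frac1{k^2}+\frac{t_0^3}{k^3}\Big)\right).$$

The proof is in Appendix A.6.

## 5 Lower bounds

Fix $H$, $R$ and a schedule $(\alpha_k,\eta_k,\lambda_k)$, which may depend on $H$, $R$ and $K$. Let $W_K$ be the supremum of $\mathrm{Gap}_K/\|\theta^*\|^2$, with exact estimates, over instances satisfying Assumptions 2.1–2.2 with $\theta^*\ne0$.

**Theorem 5.1.** The following bounds hold already for three-state, two-action MDPs with one feature.

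a) Every schedule has $W_K\ge H/\big(16(2K+1)^2\big)$.

b) If all $\lambda_k=0$, then $W_K\ge\min\big\{H/64,\ (16\sum_{k<K}\alpha_k)^{-1}\big\}$.

c) Suppose all $\lambda_k=0$ and the actor solves the inner problem exactly, so that $\pi_{k+1}=\pi_{\theta_k}$ and $w_{k+1}=\theta_k$. Then every fixed monotone sequence $(\alpha_k)$ has $\liminf_K KW_K>0$.

The proof is in Appendix A.7.

**Remark.** By part a) and Theorem 4.3, the best attainable $W_K$ is $\Theta(H/K^2)$ once $K\ge t_0^3$. By part b), the choice $\alpha_k\propto K^{-1/2}$ of [4] cannot improve on $K^{-1/2}$ in this measure, even without noise. The reward steps of Theorem 4.1 form a fixed monotone sequence. Part c) thus shows that, within this class, the lagging policy is strictly better than the exact one.

## 6 Discussion

The policy in IPMD stores an average of past rewards. With suitable step sizes, this memory supplies the momentum needed for an accelerated rate.

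Our guarantees concern linear rewards, whereas the stationarity result of [4] allows nonlinear ones. They apply to the averaged reward $w_k$, and we claim no such rate for $\theta_k$. The lower bounds do not cover adaptively chosen steps. We also do not know whether the factor $H^5R^2$ in Theorem 4.1 can be reduced to $H$ without extrapolation.

## References

[1] B. Ziebart, J. A. Bagnell, A. Dey. Modeling interaction via the principle of maximum causal entropy. ICML, 2010.

[2] S. Zeng, C. Li, A. Garcia, M. Hong. Maximum-likelihood inverse reinforcement learning with finite-time guarantees. arXiv:2210.01808.

[3] T. Renard, A. Schlaginhaufen, T. Ni, M. Kamgarpour. Convergence of a model-free entropy-regularized inverse reinforcement learning algorithm. arXiv:2403.16829.

[4] F. Wu, J. Ke, A. Wu. Inverse reinforcement learning with the average reward criterion. arXiv:2305.14608.

[5] A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599.

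[6] D. Ying, Y. Ding, J. Lavaei. A dual approach to constrained Markov decision processes with entropy regularization. AISTATS, 2022.

[7] T. Li, Z. Guan, S. Zou, T. Xu, Y. Liang, G. Lan. Faster algorithm and sharper analysis for constrained Markov decision process. Preprint, 2021.

[8] B. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys., 1964.

[9] G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.

[10] J.-K. Wang, J. Abernethy. Acceleration through optimistic no-regret dynamics. NeurIPS, 2018.

[11] G. Neu, A. Jonsson, V. Gómez. A unified view of entropy-regularized Markov decision processes. Preprint, 2017.

[12] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision, 2011.

[13] A. Wibisono, M. Tao, G. Piliouras. Alternating mirror descent for constrained min-max games. NeurIPS, 2022.

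[14] H. Attouch, J. Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. SIAM J. Optim., 2016.

[15] J. Ma, J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.

[16] Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227.

[17] M. Donsker, S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. Comm. Pure Appl. Math., 1975.

[18] Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.

## Appendix A

We write $d_k,\kappa_k$ and $d^*,\kappa^*$ for the stationary distributions of $\pi_k$ and $\pi^*$, and abbreviate
$$x_k=\theta_k-\theta^*,\quad g_k=g(\pi_k),\quad D_k=D(\pi^*,\pi_k),\quad B_k=D(\pi_k,\pi^*),\quad M_k=D(\pi_{k+1},\pi_k).$$
We first choose $C_0$ large and then $c$ small. Except in the final bounds, hidden constants do not depend on either choice.

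### A.1 Proof of Lemma 3.2

We use a test function in the style of [17]. Let $0\le f\le F$ with $F>0$, and put $m=d^\pi f$ and $d'=d^{\pi'}$. Let $V$ solve the Poisson equation for $\pi$ and $\sum_a\pi f$, normalized so that $0\le V\le HF$. Then $Q=f-m+\mathsf PV$ satisfies $\sum_a\pi Q=V$ and $|Q|\le2HF$.

Fix $0<\epsilon\le1$ and $b=\pm\epsilon/(4HF)$. Then $\tilde\pi=\pi(1+bQ)/(1+bV)$ is a policy, and $D(\pi',\tilde\pi)\ge0$ gives
$$D\ge d'\log(1+bQ)-\kappa^{\pi'}\log(1+bV).$$
By stationarity and Jensen's inequality, the subtracted term is at most $d'\log(1+b\,\mathsf PV)$. Hence
$$D\ge d'\log(1+z),\qquad z=\frac{b(f-m)}{1+b\,\mathsf PV}.$$
We have $|z|\le\frac43|b||f-m|\le\epsilon/3$ and $|z-b(f-m)|\le\frac\epsilon3|b||f-m|$. Using $\log(1+z)\ge z-z^2$ and choosing the sign of $b$ gives
$$|d'f-m|\le\epsilon\,d'|f-m|+\frac{4HFD}\epsilon .$$

For a), shift $f$ so that $F=\|f\|_{sp}$, use $|f-m|\le F$, and take $\epsilon=2\sqrt{HD}$. If this exceeds $1$, the claim is trivial; if $D=0$, let $\epsilon\to0$. The bound on $g$ follows from $\|r_\theta\|_{sp}\le\|\theta\|$.

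For b), use $d'|f-m|\le d'f+m$ and take $\epsilon=1/9$. ∎

### A.2 Basic identities

Normalize $V$ by $\kappa^\pi V=0$. The map $\pi\mapsto\operatorname{softmax}(Q_r^\pi)$ is continuous, so Brouwer's theorem gives a fixed point. It is positive and satisfies $\log\pi=Q_r^\pi-V\equiv r$.

Whenever $\log\pi'\equiv r$, we have $\rho_r(\pi)=\text{const}+d^\pi\log(\pi'/\pi)$. Therefore
$$\rho_r(\pi')-\rho_r(\pi)=D(\pi,\pi').\tag{3}$$
Thus $\pi_\theta$ is optimal. By Lemma 3.2, all optimal policies share its feature mean, so Danskin's theorem gives the first identity in (1). In particular, $g(\pi^*)=0$. It follows that $\rho_{r_\theta}(\pi^*)-\langle\theta,\mu^E\rangle=L(\theta^*)$ for every $\theta$, and (3) gives the second identity.

### A.3 Proof of Lemma 3.1 and progress in one iteration

Let $A_k$ be $\hat Q_k-\log\pi_k$, centered under $\pi_k$ at each state. Then
$$\log\pi_{k+1}=\log\pi_k+\beta_kA_k-e_k,\qquad A_k\equiv r_{\tilde\theta_k}+\delta_k-\log\pi_k.\tag{4}$$
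Averaging the first equation under $\pi_k$ confirms that its normalizer is $e_k$. Lemma 3.1 follows from (4) by induction. ∎

**Two consequences.** Applying $d_k-d^*$ to $\log(\pi_k/\pi^*)\equiv r_{w_k-\theta^*}-u_k$ gives
$$\langle w_k-\theta^*,g_k\rangle=D_k+B_k+(d_k-d^*)u_k.\tag{5}$$
At $k=0$, this and Lemma 3.2 imply $D_0\le16H\|\theta^*\|^2$.

Next put $\ell_k=L(w_k)-L(\theta^*)=D(\pi^*,\pi_{w_k})$. Applying (3) to the reward $r_{w_k}-u_k$ gives
$$\ell_k=\rho_{r_{w_k}}(\pi_{w_k})-\rho_{r_{w_k}}(\pi^*)\le D_k+(d^{\pi_{w_k}}-d^*)u_k.\tag{6}$$

**The one-step identity.** Define
$$\Psi_k(\pi)=\langle\tilde\theta_k-\theta^*,g(\pi)\rangle+(d^\pi-d^*)\delta_k-D(\pi,\pi^*).$$
Since $d_kA_k=0$ and $A_k\equiv r_{\tilde\theta_k-\theta^*}+\delta_k+\log(\pi^*/\pi_k)$, we have
$$d^\pi A_k=D(\pi,\pi_k)+\Psi_k(\pi)-\Psi_k(\pi_k).$$
Averaging (4) under $d^\pi$ therefore gives
$$D(\pi,\pi_{k+1})=(1-\beta_k)D(\pi,\pi_k)+\beta_k[\Psi_k(\pi_k)-\Psi_k(\pi)]+\kappa^\pi e_k.$$
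Take this identity at $\pi^*$ and subtract $q$ times the identity at $\pi_{k+1}$:
$$\begin{aligned}D_{k+1}={}&(1-\beta_k)D_k+\beta_k\big[(1-q)\Psi_k(\pi_k)+q\Psi_k(\pi_{k+1})\big]\\&+\kappa^*e_k-q\,\kappa_{k+1}e_k-q(1-\beta_k)M_k.\end{aligned}\tag{7}$$
We use $q=\frac12$ for Theorem 4.1 and $q=1$ for Theorem 4.3.

### A.4 The size of an actor step

Let $s_k$ be the largest span of $\beta_kA_k(s,\cdot)$ over states $s$. By Lemma 3.1 and (4),
$$A_k=f+\text{const}+\mathsf PV-V,\qquad f=r_{\tilde\theta_k-w_k}+u_k+\delta_k.$$
Because $A_k$ is centered, $V$ solves the Poisson equation for $\sum_a\pi_kf$. Hence
$$s_k\le2H\beta_k\big(\|\tilde\theta_k-w_k\|+2\|u_k\|_\infty+2\varsigma_k\big).\tag{8}$$

Put $m_k(s)=\mathrm{KL}(\pi_{k+1}(\cdot|s)\|\pi_k(\cdot|s))$, so that $M_k=\kappa_{k+1}m_k$. At a fixed state, let $\psi(z)=\log\sum_a\pi_k\exp(z\beta_kA_k)$. Then
$$e_k=\int_0^1(1-z)\psi''(z)\,dz,\qquad m_k=\int_0^1z\,\psi''(z)\,dz.$$
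Here $\psi''$ is a variance and $\psi'''$ is a third central moment, so $\psi''\le s_k^2/4$ and $|\psi'''|\le s_k\psi''$. It follows that
$$0\le e_k,m_k\le s_k^2/8,\qquad e_k\le\exp(s_k)\,m_k.\tag{9}$$

**Lemma A.1.** Let $t_j=j+t_0$ and $\beta_j=3/(t_j+1)$, where $t_0\ge600H^2R$. Suppose $X\le R$, and $\|\tilde\theta_j\|\le7X$ and $\varsigma_j\le X$ for $j\le k$. Then $s_j\le\min\{120HX/t_j,\frac14\}$ for $j\le k$, and
$$\max_{j\le k+1}t_j\|u_j\|_\infty\lesssim H^2X^2+\sum_{j\le k}\varsigma_j,\qquad \sum_{j\le k+1}\|u_j\|_\infty\lesssim\sum_{j\le k}(t_js_j^2+\varsigma_j).\tag{10}$$

*Proof.* By convexity, $\|w_j\|\le7X$. If $\|u_j\|_\infty\le2X$, then (8) gives $s_j\le40HX\beta_j$. Thus $\|e_j\|_\infty\le200H^2X^2\beta_j^2\le\beta_jX$, and so $\|u_{j+1}\|_\infty\le2X$. Induction proves the bounds on $s_j$.

With $\Omega_j=t_j(t_j-1)(t_j-2)$, we have $1-\beta_j=\Omega_j/\Omega_{j+1}$. Unrolling the recursion for $u_j$ gives
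$$\|u_j\|_\infty\lesssim t_j^{-3}\sum_{i<j}t_i^2(t_is_i^2+\varsigma_i).$$
The first bound in (10) follows from $s_i\lesssim HX/t_i$. The second follows from $\sum_{j>i}t_j^{-3}\le t_i^{-2}$. ∎

### A.5 Proof of Theorem 4.1

Put $a=c/(H^5R^2)$, so that $\alpha_k=a(t_k+\frac12)$ and $\beta_k=3/(t_k+1)$. Define
$$N_k=\tfrac a3t_k(t_k-1)D_k+\tfrac12\|x_k\|^2,\qquad E_k=N_k+\tfrac{at_k}2\langle x_k,g_k\rangle.$$
Since $\|g_k\|\le4\sqrt{HD_k}$, we have $|E_k-N_k|\lesssim\sqrt{aH}\,N_k$. For small $c$, therefore, $N_k/2\le E_k\le3N_k/2$. The bound on $D_0$ gives $N_0\le(\frac12+6cC_0^2)X^2$, so $E_0\le X^2$.

**Step 1: the energy inequality.** Let $z_j=x_j-\frac{at_j}2g_{j+1}$. Expanding $x_{j+1}=x_j-\alpha_j(g_{j+1}+\xi_j)$ gives
$$\begin{aligned}&\tfrac a2\langle t_jx_j+t_{j+1}x_{j+1},g_{j+1}\rangle+\tfrac12\big(\|x_{j+1}\|^2-\|x_j\|^2\big)\\&\qquad=-\tfrac{a\alpha_j}4\|g_{j+1}\|^2-\alpha_j\langle z_j,\xi_j\rangle+\tfrac12\alpha_j^2\|\xi_j\|^2.\end{aligned}$$
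Multiply (7), with $q=\frac12$, by $\frac a3t_j(t_j+1)$ and use this identity. We obtain
$$E_{j+1}+\tfrac{at_j}3(D_j+B_j)\le E_j-\alpha_j\langle z_j,\xi_j\rangle+\tfrac12\alpha_j^2\|\xi_j\|^2+\tfrac a3t_j(t_j+1)\mathcal R_j,\tag{11}$$
where
$$\mathcal R_j=(\kappa^*-\kappa_{j+1})e_j+\tfrac12\kappa_{j+1}(e_j-m_j)+\tfrac{\beta_j}2M_j+\tfrac{\beta_j}2(d_j+d_{j+1}-2d^*)\delta_j.$$

**Step 2: the good event.** Both $z_j$ and $w_{j+1}$ are determined before $\xi_j$ is drawn. Consider the two martingales with increments
$$\alpha_j\langle v_j,\xi_j\rangle\,\mathbf 1\{\|v_j\|\le5X\},\qquad v_j=z_j\quad\text{or}\quad v_j=w_{j+1}-\theta^*.$$
We work on the event that both stay in $[-X^2,X^2]$ for $j<K$, and that
$$\sum_{j<K}\alpha_j^2\|\xi_j\|^2\le X^2,\qquad \sup_{j<K}\varsigma_j\le X,\qquad \sum_{j<K}\varsigma_j\le H^2RX.$$
By Doob's and Markov's inequalities, its probability is at least (2).

We show by induction that $N_k\le8X^2$ on this event. Assume the bound up to some $k<K$. For $j\le k$, we then have $\|x_j\|\le4X$ and $\|w_{j+1}-\theta^*\|\le4X$, so Lemma A.1 applies. Put
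$$S=\sum_{j\le k}t_js_j^2,\qquad G=\sum_{j\le k}at_j(D_j+B_j).$$

**Step 3: the actor steps are summable.** Let $y_j=\theta_j-w_j$ and $Z_j=\frac12\|x_j\|^2-\frac12\|y_j\|^2$. Since $\theta_j-w_{j+1}=(1-\beta_j)y_j$,
$$Z_{j+1}-Z_j=\big(\beta_j-\tfrac12\beta_j^2\big)\|y_j\|^2-\alpha_j\langle w_{j+1}-\theta^*,g_{j+1}+\xi_j\rangle.$$
By (5) and Lemma 3.2,
$$\langle w_j-\theta^*,g_j\rangle\le2D_j+B_j+16H\|u_j\|_\infty^2.$$
Sum the identity for $Z$ over $j<k$. Using the good event and $|Z_0|+|Z_k|+\|y_k\|^2\lesssim X^2$, we get
$$\sum_{j\le k}\beta_j\|y_j\|^2\lesssim X^2+G+aH\sum_{j\le k}t_j\|u_j\|_\infty^2.$$
By (10), $t_j\|u_j\|_\infty\lesssim H^2RX$ and $\sum_{j\le k}\|u_j\|_\infty\lesssim S+H^2RX$. The last term above is therefore $\mathcal O\big(c(S/H^2+X^2)\big)$.

Since $t_0\ge H^2R$, we also have $\sum_{j\le k}\beta_j(\|u_j\|_\infty^2+\varsigma_j^2)\lesssim X^2$. Now (8) gives $S\lesssim H^2(X^2+G)+cS$. For small $c$, this implies
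$$S\lesssim H^2(X^2+G).\tag{12}$$

**Step 4: absorbing the remainder.** For $j\le k$, put $\Delta_j=4\sqrt H(\sqrt{D_j}+s_j)$. Lemma 3.2, the triangle inequality and $M_j\le s_j^2$ give
$$|(d_i-d^*)f|\le\Delta_j\|f\|_{sp}\qquad(i=j,j+1).$$
The induction hypothesis and Lemma A.1 give $\Delta_j\lesssim X\sqrt{H/a}\,/t_j$. In particular, $\|z_j\|\le4X+\mathcal O(\sqrt c\,X)\le5X$, so the truncation in Step 2 is inactive.

By (9),
$$\mathcal R_j\lesssim\Delta_js_j^2+s_j^3+(s_j^2+\Delta_j\varsigma_j)/t_j.$$
Substituting the bounds on $\Delta_j$ and $s_j$, and then using (12), yields
$$\begin{aligned}\sum_{j\le k}at_j(t_j+1)\mathcal R_j&\lesssim\big(X\sqrt{aH}+aHX+a\big)S+X\sqrt{aH}\sum_{j\le k}\varsigma_j\\&\lesssim\sqrt c\,(S/H^2+X^2)\ \lesssim\ \sqrt c\,(X^2+G).\end{aligned}$$
Summing (11) now gives
$$E_{k+1}+G/3\le\tfrac52X^2+\mathcal O(\sqrt c)(X^2+G).$$
For small $c$, we obtain $E_{k+1}\le4X^2$. Hence $N_{k+1}\le8X^2$, which closes the induction.

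**Step 5: conclusion.** The bound on $N_k$ gives $D_k\lesssim X^2/(at_k^2)$. By (6) and Lemma 3.2, $\ell_k\le D_k+8\|u_k\|_\infty\sqrt{H\ell_k}$. Consequently,
$$\ell_k\le2D_k+64H\|u_k\|_\infty^2.$$
The bound $\|u_k\|_\infty\lesssim H^2RX/t_k$ completes the proof. ∎

### A.6 Proof of Theorem 4.3

Put $X=\|\theta^*\|$, $v_k=\theta_k-\theta_{k-1}=-\alpha_{k-1}g_k$, and
$$\Gamma_k=\frac{t_k(t_k-1)}{300H}\min\Big\{1,\frac{t_k-2}{t_0^3}\Big\}.$$
These weights are increasing, and direct substitution gives
$$\Gamma_{k+1}\beta_k=\alpha_k,\qquad \Gamma_{k+1}(1-\beta_k)\le\Gamma_k,\qquad 8H\alpha_{k-1}^2\le\Gamma_k/4.$$
Define $E_k=\Gamma_kD_k+\frac12\|x_k\|^2-\frac12\|v_k\|^2$. Lemma 3.2 implies
$$E_k\ge\tfrac34\Gamma_kD_k+\tfrac12\|x_k\|^2.$$
Also $E_0\le X^2$, because $\Gamma_0\le1/(300H)$.

Assume $E_j\le2X^2$ for $j\le k$. Then $\|x_j\|\le2X$ and $\|\tilde\theta_j\|\le7X$, so Lemma A.1 applies. The coupling term in (7) splits as
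$$\alpha_k\langle\tilde\theta_k-\theta^*,g_{k+1}\rangle=\alpha_k\langle x_k,g_{k+1}\rangle+\alpha_{k-1}\langle v_k,g_{k+1}\rangle.$$
The first term equals $\frac12(\|x_k\|^2-\|x_{k+1}\|^2+\|v_{k+1}\|^2)$. By Young's inequality and Lemma 3.2, the second satisfies
$$-\|v_k\|^2+\alpha_{k-1}\langle v_k,g_{k+1}-g_k\rangle\le-\tfrac12\|v_k\|^2+\tfrac14\Gamma_{k+1}M_k.$$
Lemma 3.2 b), (9) and $s_k\le\frac14$ give
$$(\kappa^*-\kappa_{k+1})e_k\le\tfrac13M_k+6Hs_k^2D_{k+1}.\tag{13}$$
Multiply (7), with $q=1$, by $\Gamma_{k+1}$. Since $1-\beta_k\ge\frac34$, these estimates yield
$$E_{k+1}+\tfrac16\Gamma_{k+1}M_k\le E_k+8Hs_k^2E_{k+1}.\tag{14}$$
The same inequality holds at every earlier index. For large $C_0$, we have $\sum_{j\le k}8Hs_j^2\le\frac12$, because this sum is $\mathcal O(H^3R^2/t_0)$. Hence
$$E_{k+1}\le E_0\prod_{j\le k}(1-8Hs_j^2)^{-1}\le2X^2.$$
This closes the induction and proves $D_k\lesssim X^2/\Gamma_k$.

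It remains to bound $\ell_k$. Summing (14) gives $\sum_j\Gamma_{j+1}M_j\lesssim X^2$. The critic is exact, so $u_k\ge0$. Its recursion, (9) and (13) give
$$\Gamma_k\,d^*u_k\le\sum_{j<k}\Gamma_{j+1}\kappa^*e_j\lesssim\sum_{j<k}\Gamma_{j+1}\big(M_j+Hs_j^2D_{j+1}\big)\lesssim X^2.$$
By (10), $41H\|u_k\|_\infty\le\frac12$ for large $C_0$. Thus (6) and Lemma 3.2 b) imply
$$\ell_k\le D_k+\tfrac14d^*u_k+\tfrac12\ell_k.$$
It follows that $\mathrm{Gap}_k\lesssim X^2/\Gamma_k$, which is the claimed bound. ∎

### A.7 Proof of Theorem 5.1

**The instances.** Take states $\{0,+,-\}$ and actions $\{+,-\}$. From state $0$, each action leads to the state of the same name. From either other state, the process returns to $0$ with probability $1/H$ and otherwise stays, regardless of the action.

For every policy, the Poisson equation gives $V(\pm)-V(0)=H(f(\pm)-\kappa^\pi f)$. Assumption 2.1 therefore holds. Take the features $\varphi(0)=0$ and $\varphi(\pm)=\pm z/2$, where $0<z\le1$, and let the expert be $\pi_{\theta^*}$.

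The policy remains uniform at the states $\pm$, and $Q_k(0,+)-Q_k(0,-)=Hz\tilde\theta_k$. Its log-odds at state $0$ are thus $Hzw_k$, so $\pi_k=\pi_{w_k}$. In particular, $\beta_k=1$ solves the inner problem exactly. Moreover,
$$L(w)=\frac{\log\cosh(Hzw/2)}{1+H}-w\mu^E+\text{const}.$$
As $z$ varies, $\chi=L''(0)$ ranges over $(0,\Lambda]$, where $\Lambda=H^2/(4(1+H))\ge H/8$.

**Linearization.** We use the polynomial method for predetermined schedules; see [18]. The iterates are smooth functions of $\theta^*$ and vanish at $\theta^*=0$. At that point, put $p_k=1-\partial w_k/\partial\theta^*$ and $q_k=1-\partial\theta_k/\partial\theta^*$. Then $p_0=q_0=q_{-1}=1$ and
$$p_{k+1}=(1-\beta_k)p_k+\beta_k\big(q_k+\lambda_k(q_k-q_{k-1})\big),\qquad q_{k+1}=q_k-\alpha_k\chi\,p_{k+1}.$$
So $p_K$ is a polynomial in $\chi$ of degree at most $K$, with $p_K(0)=1$. Letting $\theta^*\to0$ gives
$$W_K\ge\tfrac12\chi\,p_K(\chi)^2\qquad(0<\chi\le\Lambda).\tag{15}$$

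a) The polynomial $x\,p_K(\Lambda x^2)$ has degree at most $2K+1$ and derivative $1$ at zero. Bernstein's inequality states that $|P'(0)|\le\deg(P)\max_{[-1,1]}|P|$ for every polynomial $P$. Hence $\max_\chi\chi\,p_K(\chi)^2\ge\Lambda/(2K+1)^2$, and (15) proves the claim.

b) Take $\chi=\min\{\Lambda,(2\sum_{k<K}\alpha_k)^{-1}\}$. Each $p_{k+1}$ is a convex combination of $q_0,\dots,q_k$. Induction gives $1\ge q_k\ge1-\chi\sum_{j<k}\alpha_j\ge\frac12$ for $k\le K$. Thus $p_K\ge\frac12$, and (15) gives $W_K\ge\chi/8$.

c) If $(\alpha_k)$ is bounded, apply b). Otherwise $\alpha_k\to\infty$. Choose $\chi\in(0,\Lambda]$ with $\alpha_k\chi\ne1$ for all $k$. Since $\beta_k=1$,
$$|p_K(\chi)|=\prod_{k\le K-2}|1-\alpha_k\chi|\longrightarrow\infty,$$
so $W_K\to\infty$ by (15). ∎
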